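# THE COMPUTATIONAL LIMIT OF LOCALLY PRIVATE CHANNEL SELECTION FOR LINEAR WORKLOADS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The best channel in a library may be far from the best locally private channel. We determine how much of this gap efficient computation can close when the loss is the total variance of a linear workload, such as an arbitrary list of quantile contrasts. Let $m$ solve $m=(e^\varepsilon-1)\mathbb E(Z-m)_+$ for standard normal $Z$, and put $\rho(\varepsilon)=\sinh^2(\varepsilon/2)/m^2$. For every fixed $\varepsilon>0$, approximating the optimal variance within any constant below $\rho(\varepsilon)$ is NP-hard, even for equally likely categories. This factor tends to $\pi/2$ as $\varepsilon\to0$ and is asymptotic to $e^\varepsilon/(8\varepsilon)$ as $\varepsilon\to\infty$.

For the worst-case category distribution, a randomized polynomial-time construction attains every factor above $\rho(\varepsilon)$, apart from an additive nonprivate sampling variance that is negligible on the hard instances. Unless NP $\subseteq$ BPP, bias and sequential adaptation cannot improve this factor. For a known category distribution, our bounds agree within an absolute constant and match asymptotically at both ends of the privacy range.

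## 1 INTRODUCTION

Studies of income or health often report contrasts of quantiles, such as spreads and differences between tails. Under $\varepsilon$-local differential privacy (LDP), their precision depends on the channel through which each user reports. Anonymous (2026) reduces inference for $k$ quantiles to a channel on $k+1$ categories with public probabilities, and selects that channel from a finite library. Theorem C.1 of that paper generates candidates by solving

$$\min_{\mathsf Q}\ \operatorname{tr}\{W\Sigma(\mathsf Q)\},\qquad W\succ0, \tag{1}$$

where $\Sigma(\mathsf Q)$ is the covariance of the optimally decoded cumulative indicators. The program is convex but has $2^{k+1}$ variables. The paper implements a restricted version and suggests column generation for larger $k$. We ask how close any polynomial-time method can come to (1).

Optimal channels are understood in several structured problems. Kairouz et al. (2016) reduce a broad class of objectives to staircase channels. Subset selection is the optimal-order scheme for histograms (Ye & Barg, 2018), and PrivUnit is optimal for unbiased estimation on the sphere (Bhowmick et al., 2018; Asi et al., 2022). For general workloads, McKenna et al. (2020) optimize channels numerically, while Edmonds et al. (2020) and Nikolov & Tang (2024) relate local error to factorizations and enclosing ellipsoids. Recent work treats the structure and complexity of optimal channels for hypothesis testing (Ghazi et al., 2026; arXiv:2612.28090). To our knowledge, no approximation threshold for workload variance has been established.

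The closest hardness result is the tight $\pi/2$ bound for positive semidefinite quadratic maximization over signs (Briët et al., 2017). It builds on smooth label cover (Khot, 2002) and the subspace reduction of Guruswami et al. (2016). We reuse their decoding argument.

Two difficulties separate that result from channel design. First, it concerns finding one good sign vector, which corresponds to one informative output. A good channel must cover all directions of a workload, and the reduction must write down that workload without knowing any solution. Second, its unsatisfiable instances allow mixtures of Gaussians with unequal variances. At fixed $\varepsilon$, a channel can exploit these by favoring the rare categories of high variance.

We handle the first difficulty with a constraint system whose random solutions have second moments that can be computed without solving it. The masking idea comes from zero-knowledge proofs (Dwork et al., 1992). For the second, we let one group of labels choose which other labels are read. This averages the variances while keeping the intended solutions exactly two-valued. Randomizing the group size over widely separated scales prevents any vector from defeating the averaging.

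Section 2 defines the problem and a candidate mechanism, and Section 3 states the results. Section 4 evaluates the threshold and Section 5 concludes. Proofs are in the appendices.

## 2 SELECTING A CHANNEL FOR A LINEAR WORKLOAD

### 2.1 Workloads, decoders, and variance

Write $\lambda=e^\varepsilon$, and let $|\cdot|$ denote Euclidean length. A workload is a matrix $B\in\mathbb R^{h\times d}$ with one column $B_c$ per category. If a user's category $C$ has distribution $\boldsymbol\pi$, the target is $B\boldsymbol\pi$. An *unbiased pair* is a finite channel $\mathsf Q$ with a decoder $(a_y)$ such that

$$\mathsf Q_{y,c}\le\lambda \mathsf Q_{y,c'},\qquad \sum_y\mathsf Q_{y,c}a_y=B_c\qquad\text{for all }y,c,c'.$$

Its variance is $V(\boldsymbol\pi)=\mathbb E|a_Y-B\boldsymbol\pi|^2$, so averaging $n$ decoded reports gives mean squared error $V(\boldsymbol\pi)/n$. Taking infima over unbiased pairs, define

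$$\operatorname{OPT}(B,\boldsymbol\pi)=\inf V(\boldsymbol\pi),\qquad \operatorname{OPT}(B)=\inf\max_{\boldsymbol\pi}V(\boldsymbol\pi).$$

The nonprivate sampling variances are $S(B,\boldsymbol\pi)=\mathbb E|B_C-B\boldsymbol\pi|^2$ and $S(B)=\max_{\boldsymbol\pi}S(B,\boldsymbol\pi)$.

For quantiles, $d=k+1$ and the entries of $\boldsymbol\pi$ are the gaps between requested levels. Let $P_{j,c}=\mathbf 1\{c<j\}$ for $1\le j\le k$ and $0\le c\le k$. If $W=G^\top G\succ0$, then (1) equals $\operatorname{OPT}(GP,\boldsymbol\pi)$. Indeed, a decoder for $P$ can be multiplied by $G$, and a decoder for $GP$ can be projected onto the range of $G$ and inverted.

Conversely, every workload is a list of quantile contrasts up to translation. With columns $G_j=B_{j-1}-B_j$,

$$(GP)_c=B_c-B_k. \tag{2}$$

### 2.2 Two privacy constants

For $Z\sim N(0,1)$, define

$$\kappa=\frac{(\lambda-1)^2}{4\lambda}=\sinh^2(\varepsilon/2),\qquad m=(\lambda-1)\mathbb E(Z-m)_+,\qquad \rho=\frac{\kappa}{m^2}. \tag{3}$$

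The equation for $m$ has a unique root, which is positive.

These constants measure how far one private report can move the posterior mean of a standardized feature. The largest possible shift is $\sqrt\kappa$, attained by a two-valued feature. For a Gaussian feature it is $m$. Our reduction makes it hard to tell which kind of feature a workload contains.

As $\varepsilon\to0$, (3) gives $m\sim\varepsilon/\sqrt{2\pi}$ and $\rho\to\pi/2$. As $\varepsilon\to\infty$, it gives $\varepsilon=m^2/2+O(\log m)$ and $\rho\sim e^\varepsilon/(8\varepsilon)$.

### 2.3 An ellipsoid candidate

Working in the affine hull of the columns, solve the semidefinite program

$$\Gamma(B)=\min_{\Lambda,b}\{\operatorname{tr}\Lambda:(B_c-b)(B_c-b)^\top\preceq\Lambda\text{ for all }c\}. \tag{4}$$

Append one coordinate to $\Lambda^{-1/2}(B_c-b)$ to obtain a unit vector $u_c$. A user in category $c$ reports $Y$, whose density relative to the standard Gaussian is proportional to

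$$1+(\lambda-1)\mathbf 1\{\langle y,u_c\rangle\ge m\}. \tag{5}$$

The server drops the last coordinate and decodes $b+\Lambda^{1/2}Y/m$. Appendix A gives a finite-output version.

Both ingredients are known: (4) is the ellipsoid scaling of Nikolov & Tang (2024), and (5) is the Gaussian version of PrivUnit (Asi et al., 2022). What we add is their exact comparison with the optimal channel.

## 3 THEORETICAL RESULTS

Throughout, $\varepsilon>0$ and $0<\delta<1$ are fixed. The workload is an explicit rational matrix whose size grows. We call a problem NP-hard if a polynomial-time algorithm for it decides every problem in NP in polynomial time.

### 3.1 Hardness of channel selection

**Theorem 3.1 (Variance gap).** *Given a workload $B$ and a number $t>0$ with $S(B)\le\delta t$, it is NP-hard to distinguish*

$$\operatorname{OPT}(B)\le t\qquad\text{from}\qquad\operatorname{OPT}(B,\boldsymbol\pi_{\rm unif})\ge(\rho-\delta)t.$$

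Since $\operatorname{OPT}(B,\boldsymbol\pi)\le\operatorname{OPT}(B)$, both optimal values are hard to approximate within any constant below $\rho$.

**Corollary 3.2 (Quantile contrasts).** *Let the quantile levels be $j/(k+1)$, $1\le j\le k$.*

*(i) Given $W\succ0$, it is NP-hard to approximate (1) within any constant below $\rho$.*

*(ii) Given a contrast matrix $G$, consider the minimum over unbiased pairs for $GP$ of the largest coordinate standard deviation. It is NP-hard to approximate this value within any constant below $\sqrt\rho$.*

An explicit channel can be scored by linear algebra (Anonymous, 2026, Theorem 2.1). Hence, unless P = NP, no deterministic polynomial-time library generator always includes a candidate within a factor below $\rho$ of (1). This covers column generation stopped after polynomial time. When the population density is uniform, part (ii) concerns the widest of the Bonferroni intervals for the contrasts.

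### 3.2 Matching guarantees

**Theorem 3.3 (Efficient candidates).** *Randomized polynomial-time algorithms produce, with probability at least $2/3$, explicit unbiased pairs with the following properties.*

*(i) Given $B$, the pair satisfies, for every $\boldsymbol\pi$,*

$$V(\boldsymbol\pi)\le S(B,\boldsymbol\pi)+(\rho+\delta)\operatorname{OPT}(B).$$

*(ii) Given $B$ and $\boldsymbol\pi$, the pair satisfies $V(\boldsymbol\pi)\le(\bar\rho+\delta)\operatorname{OPT}(B,\boldsymbol\pi)$. Here $\bar\rho$ depends only on $\varepsilon$,*

$$\bar\rho\le\min(\lambda,4)\rho+\min(1,\kappa),$$

*and $\bar\rho/\rho\to1$ both as $\varepsilon\to0$ and as $\varepsilon\to\infty$.*

By Theorem 3.1, the coefficient $\rho$ in part (i) is optimal at every privacy level unless NP $\subseteq$ BPP. This remains true if the sampling variance is multiplied by any constant. That variance is at most $\min(1,\kappa)\operatorname{OPT}(B)$ by Lemma A.1, so the purely multiplicative threshold lies between $\rho$ and $\rho+\min(1,\kappa)$.

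### 3.3 Adaptive protocols

A sequential protocol queries each user once, through an $\varepsilon$-LDP channel that may depend on earlier reports and public randomness. Its estimate $\widehat b$ may be biased and nonlinear. It is *efficient* if the server and users, given $B$ and $n$, run in time polynomial in $n$ and the size of $B$.

**Theorem 3.4 (Adaptation does not remove the gap).** *Unless NP $\subseteq$ BPP, no efficient sequential protocol satisfies*

$$\max_{\boldsymbol\pi}\ n\,\mathbb E|\widehat b-B\boldsymbol\pi|^2\le\delta^{-1}S(B)+(\rho-\delta)\operatorname{OPT}(B)$$

*for all $B$ and all $n$ exceeding some fixed polynomial in the size of $B$.*

Thus pilot stages and continual channel updates face the same limit as a fixed library.

## 4 NUMERICAL VALUES

The table evaluates (3). The factor $\rho$ applies to variance, or equivalently to the number of users, and $\sqrt\rho$ applies to interval width.

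| $\varepsilon$ | $\to0$ | 0.5 | 1 | 2 | 4 | 8 |
|---|---|---|---|---|---|---|
| $\rho$ | 1.57 | 1.61 | 1.72 | 2.23 | 5.73 | 99 |
| $\sqrt\rho$ | 1.25 | 1.27 | 1.31 | 1.49 | 2.39 | 9.9 |

Weaker privacy enlarges the gap. The best channel can extract information of order $e^\varepsilon$ per report, whereas efficient design can guarantee only order $\varepsilon$.

## 5 CONCLUDING REMARKS

For general linear workloads, ellipsoid scaling followed by PrivUnit has the best efficiently attainable coefficient of the worst-case optimal variance. The same coefficient limits every efficient approximation of the quantile design program (1).

Two questions remain open. For a known category distribution, we have not determined the exact threshold at intermediate $\varepsilon$. Our hard instances also use general contrasts and very many categories. They do not settle the complexity of (1) for diagonal $W$, or of minimizing ellipsoid volume for the full quantile vector.

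## A MECHANISM-DESIGN LEMMAS AND PROOFS

Implied constants depend only on $\varepsilon$, except where $\varepsilon\to\infty$ is stated.

Fix $\boldsymbol\pi$ and an unbiased pair, and discard null outputs. Put

$$r_y=\sum_c\pi_c\mathsf Q_{y,c},\qquad g_y(c)=\mathsf Q_{y,c}/r_y,\qquad \tilde a_y=a_y-B\boldsymbol\pi.$$

Each $g_y$ is *admissible*, meaning that it is positive, has $\boldsymbol\pi$-mean one, and satisfies $\max g_y\le\lambda\min g_y$. Unbiasedness gives

$$B_c-B\boldsymbol\pi=\sum_yr_y\tilde a_y\{g_y(c)-1\},\qquad V(\boldsymbol\pi)=\sum_yr_y|\tilde a_y|^2. \tag{6}$$

Projecting a decoder onto the affine hull of the columns cannot increase its variance. In the rest of this appendix we therefore assume that this hull is $\mathbb R^h$.

**Lemma A.1 (Ellipsoids from channels).** *For an unbiased pair, let $\Lambda=\kappa\operatorname{Var}(a_Y)$ and $x_c=\Lambda^{-1/2}(B_c-B\boldsymbol\pi)$. Then*

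$$\max_c|x_c|^2\le4,\qquad\mathbb E|x_C|^2\le1. \tag{7}$$

*Moreover,*

$$\Gamma(B)\le\kappa\operatorname{OPT}(B),\qquad \Gamma(B)\le\min(\lambda,4)\kappa\operatorname{OPT}(B,\boldsymbol\pi),$$

*and $S(B,\boldsymbol\pi)\le\min(1,\kappa)\operatorname{OPT}(B,\boldsymbol\pi)$.*

*Proof.* Equation (6) shows that $\Lambda\succ0$. For real numbers $z_y$, set $b=B\boldsymbol\pi+\sum_yr_y\tilde a_yz_y$. Bessel's inequality in $L^2(r)$ gives

$$|\Lambda^{-1/2}(B_c-b)|^2\le\kappa^{-1}\sum_yr_y\{g_y(c)-1-z_y\}^2. \tag{8}$$

A mean-one variable in $[l,u]$ has variance at most $(u-1)(1-l)$. For fixed $c$, the variable $g_y(c)$ has $r$-mean one and lies in $[1/\lambda,\lambda]$, so its variance is at most $4\kappa$. For fixed $y$, its $\boldsymbol\pi$-variance is at most $\max_l(\lambda l-1)(1-l)=\kappa$. Taking $z_y=0$ proves (7).

The range of $g_y$ has length at most $\lambda-1$. Taking $1+z_y$ to be its midpoint bounds (8) by $(\lambda-1)^2/(4\kappa)=\lambda$. Together with (7), this gives the second bound on $\Gamma$.

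For the first bound, write

$$\Gamma(B)=\inf_{\Lambda\succ0,\ \operatorname{tr}\Lambda=1,\ b}\ \max_{\boldsymbol\pi}\ \mathbb E(B_C-b)^\top\Lambda^{-1}(B_C-b).$$

The objective is convex in $(\Lambda,b)$ and linear on the compact simplex, so the minimax theorem exchanges the two operations. For each $\boldsymbol\pi$, (7) bounds the resulting infimum by $\kappa\operatorname{OPT}(B,\boldsymbol\pi)$.

Finally, $S(B,\boldsymbol\pi)\le V(\boldsymbol\pi)$ by conditioning on $C$, and $S(B,\boldsymbol\pi)\le\operatorname{tr}\Lambda\cdot\mathbb E|x_C|^2\le\kappa V(\boldsymbol\pi)$. □

**Lemma A.2 (Finite Gaussian channel).** *Given $d$ unit vectors $u_c$ in dimension at most $d$, a randomized polynomial-time algorithm constructs, with probability at least $2/3$, an unbiased pair for them whose conditional covariances are all at most $(1+\delta)m^{-2}I$.*

*Proof.* Let $p_0=\mathbb P(Z\ge m)$ and $R_0=1+(\lambda-1)p_0$, and let $\varphi$ be the normal density. Equation (3) says that $(\lambda-1)\varphi(m)=mR_0$. Also $\mathbb E[Z^2\mathbf 1\{Z\ge m\}]=m\varphi(m)+p_0$. Hence the law (5) satisfies

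$$\mathbb EY=mu_c,\qquad\mathbb EYY^\top=I+m^2u_cu_c^\top.$$

Draw $J=\operatorname{poly}(d)/\eta^2$ standard Gaussian points. By Chebyshev's inequality, with probability at least $2/3$, all empirical halfspace probabilities, and all first and second moments weighted by (5), are within $\eta$ of their expectations.

Put $R=R_0+(\lambda+1)\eta$. Output each point with probability equal to its weight (5) divided by $JR$, and give the remaining probability to an extra symbol. That remainder lies in $[2\eta/R,2\lambda\eta/R]$, so the channel is $\varepsilon$-LDP. Decode a point $y$ as $y/m$ and the extra symbol as zero. The conditional mean is $u'_c=u_c+O(\eta)$, and the second moment is $m^{-2}I+u_cu_c^\top+O(\eta)$ in operator norm.

To remove the bias, use this channel with probability $1-\vartheta$ and divide its decoder by $1-\vartheta$. Otherwise use $d$-ary randomized response, with its unbiased decoder for $(u_c-u'_c)/\vartheta$. That decoder has length $O(d\eta/\vartheta)$. The combined pair is unbiased, with conditional covariance at most

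$$\{m^{-2}+O(\vartheta+\eta+d^2\eta^2/\vartheta)\}I.$$

Take $\eta=\vartheta/d$ with $\vartheta$ small. For a rational implementation, decrease $\lambda$ slightly to a rational number and compute to polynomial precision. The randomized-response correction absorbs the rounding bias. □

*Proof of Theorem 3.3.* Solve (4) to small relative error and apply Lemma A.2 as in Section 2.3. For any fixed $\delta'>0$, this gives

$$V(\boldsymbol\pi)\le S(B,\boldsymbol\pi)+(1+\delta')\Gamma(B)/m^2\qquad\text{for all }\boldsymbol\pi.$$

Lemma A.1 now yields part (i), the displayed bound in part (ii), and the limit as $\varepsilon\to0$.

For large $\varepsilon$, we release length and direction separately, following Bhowmick et al. (2018). Minimize $\operatorname{tr}\Lambda$ subject to (7). This is a semidefinite program with value at most $\kappa\operatorname{OPT}(B,\boldsymbol\pi)$.

Round $|x_c|$ without bias to a grid of $\lceil\varepsilon\rceil+1$ equally spaced points in $[0,2]$, and apply randomized response with budget $\sqrt\varepsilon$. The debiased length has variance at most $v=O(\varepsilon^{-2}+\varepsilon e^{-\sqrt\varepsilon})$ as $\varepsilon\to\infty$. Independently release the direction, chosen arbitrarily if $x_c=0$, by Lemma A.2 with budget $\varepsilon-\sqrt\varepsilon$. Its covariance is at most $\sigma^2I$, where $\sigma^2\sim1/(2\varepsilon)$.

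The product of the two estimates is unbiased for $x_c$, with covariance at most $\{(|x_c|^2+v)\sigma^2+v\}I$. Multiplying by $\Lambda^{1/2}$ and averaging over $C$ gives

$$V(\boldsymbol\pi)\le\bigl[1+\kappa\{(1+v)\sigma^2+v\}\bigr]\operatorname{OPT}(B,\boldsymbol\pi)=(1+o(1))\rho\operatorname{OPT}(B,\boldsymbol\pi).\qquad\square$$

## B A CONSTRAINT SYSTEM WITH PUBLIC SECOND MOMENTS

We use two published results.

- **Gap coloring** (Petrank, 1994). For some $\gamma>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a $\gamma$ fraction of edges monochromatic. We call the latter *far*.
- **Parallel repetition** (Raz, 1998). Suppose a two-prover one-round game has value at most $1-\gamma'$. Then its $r$-fold repetition has value at most $q^r$, where $q<1$ depends only on $\gamma'>0$ and the answer-set sizes.

### B.1 Masked colorings

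Give each vertex $u$ two shares $s_u,s'_u\in\mathbb Z_3$, whose sum represents its color. Give each edge $e=(u,u')$ a sign $\omega_e\in\{\pm1\}$ and variables $z_{e,0},\dots,z_{e,4},o_e\in\mathbb Z_3$. With $(t_{e,1},\dots,t_{e,4})=(s_u,s'_u,-s_{u'},-s'_{u'})$, impose five constraints:

$$z_{e,j}=z_{e,j-1}+\omega_et_{e,j}\quad(1\le j\le4),\qquad z_{e,4}\ne z_{e,0}.$$

Together they force the endpoints to have different colors. We count the unconstrained $o_e$ as a variable of the fifth constraint. Every constraint then has exactly 18 satisfying local assignments, called *labels*. Identify these with a common set $\mathcal L$, and let $\mathcal K$ be the set of constraints.

A real array $\alpha=(\alpha_v(\ell))_{v\in\mathcal K,\ell\in\mathcal L}$ is *consistent* if, for every variable and value, the sum of $\alpha_v(\ell)$ over labels assigning that value is the same for all constraints $v$ containing the variable. Let $H_1$ be the space of consistent arrays. A satisfying assignment $A$ gives the consistent array $\mathbf 1_A(v,\ell)=\mathbf 1\{A(v)=\ell\}$.

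**Lemma B.1 (Public second moments).** *From any graph one can compute in polynomial time a symmetric nonnegative matrix $X_1$, indexed by $\mathcal K\times\mathcal L$, with diagonal blocks $I/18$ and row sums $|\mathcal K|/18$. If the graph is 3-colorable, then $X_1=\mathbb E\,\mathbf 1_A\mathbf 1_A^\top$ for a random satisfying assignment $A$.*

*Proof.* Apply a uniform color permutation to a proper coloring. Choose all $s_u,\omega_e,z_{e,0},o_e$ independently and uniformly. These choices determine the other variables. We compute the joint law of the labels of two constraints.

For constraints on the same edge, the law is determined by the fact that the endpoint colors are a uniform pair of distinct colors.

For constraints on different edges, condition on all shares. The two labels are then independent. In equation $j$, the pair $(z_{e,j-1},\omega_e)$ is uniform, so the label's law depends only on the share $t_{e,j}$. In the fifth constraint, $z_{e,4}-z_{e,0}$ is $\omega_e$ times a nonzero constant, so the label is uniform whatever the shares are. Finally, any two distinct shares are independent and uniform.

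These rules do not use the coloring. For any graph they define pair laws with uniform marginals, which we take as the blocks of $X_1$. □

The reduction checks that $X_1$ is positive semidefinite and that its columns lie in $H_1$. Every colorable graph passes, so it rejects any graph that fails. We assume both properties from now on.

### B.2 Consistent arrays on far graphs

Let $H_n=H_1^{\otimes n}$. An element $\alpha$ assigns a vector $\alpha_v\in\mathbb R^{\mathcal L^n}$ to every *block* $v\in\mathcal K^n$. Write $\|\alpha\|^2=\mathbb E_v|\alpha_v|^2$ for uniform $v$. The next proof adapts the decoding argument of Guruswami et al. (2016) and Briët et al. (2017).

**Lemma B.2 (Small coefficients).** *There is a sequence $\delta_n\to0$ such that, for every far graph, every finite-dimensional Euclidean space $E$, and every $\alpha\in H_n\otimes E$,*

$$\mathbb E_v\max_{\ell\in\mathcal L^n}|\alpha_v(\ell)|\le\delta_n\|\alpha\|.$$

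*Proof.* It suffices to treat $E=\mathbb R$. The general case follows, with an extra factor $\sqrt{\pi/2}$, by taking inner products with a standard Gaussian vector in $E$ and averaging.

Suppose $\|\alpha\|\le1$ and $\mathbb E\|\alpha_v\|_\infty\ge2\beta>0$. We show that $n$ is bounded in terms of $\beta$. By Cauchy–Schwarz, $\mathbb P(\|\alpha_v\|_\infty\ge\beta)\ge\beta^2$.

Consider the game that asks one prover for a label of a uniform constraint and the other for the value of a uniform variable in it, and accepts if they agree. Every assignment violates at least a $\gamma/5$ fraction of constraints, and each constraint has at most four variables. The value is therefore at most $1-\gamma/20$. Choose $r$ so that the repeated game has value below $\beta^6/128$, and put $D=18^r$.

Draw a block $v$, a uniform $r$-set $I\subseteq[n]$, and a uniform variable of $v_i$ for each $i\in I$. Draw $v'$ as a conditionally independent copy of $v$, given $I$, these variables, and the coordinates outside $I$. Project a label of either block onto the values of the chosen variables and the labels outside $I$. This projection has three properties:

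- Its fibers have size at most $D$.
- Given the block, two distinct labels collide with probability at most $r/n$.
- The sums of $\alpha_v$ and $\alpha_{v'}$ over corresponding fibers agree. This holds for products of consistent arrays, and hence on $H_n$.

Call a label *listed* if its coefficient has magnitude at least $\beta/(4D)$. A block with $|\alpha_v|\le4/\beta$ has at most $256D^2/\beta^4$ listed labels, and this norm bound fails with probability at most $\beta^2/16$. Thus, for $n$ large in terms of $\beta$, the following hold together with probability at least $\beta^2/2$: $\|\alpha_v\|_\infty\ge\beta$, both blocks obey the norm bound, and neither has a collision among listed labels.

On this event, the fiber containing the largest coefficient of $\alpha_v$ has a sum of magnitude at least $3\beta/4$. The corresponding fiber of $v'$ must therefore contain a coefficient of magnitude at least $\beta/2$. The block $v'$ has at most $64/\beta^4$ such coefficients.

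Let the provers share $I$ and the outside coordinates, and place their questions in $I$. The first answers according to the largest coefficient of $\alpha_v$. The second samples $v'$ and answers according to a uniformly chosen coefficient of magnitude at least $\beta/2$, if one exists. They win with probability at least $\beta^6/128$, a contradiction. □

## C PROOFS OF THE HARDNESS RESULTS

### C.1 Categories and features

Fix a small $\eta>0$, and put $K=\lceil\eta^{-2}\rceil$ and $M_1=1$. For $i=1,\dots,K$, choose $n_i\ge1$ and then $M_{i+1}$ so that

$$M_i^{3/2}\delta_{n_i}\le\eta^4,\qquad M_{i+1}=M_i+18^{n_i}\eta^{-2}. \tag{9}$$

Choose an integer $T\ge\eta^{-4}\max_in_iM_i$. Set

$$N=18^T,\qquad p=\lfloor N/(\lambda+1)\rfloor/N,\qquad \nu=p(1-p).$$

All these constants are independent of the graph.

A *selector* $\theta$ is drawn as follows.

1. Choose a uniform scale $i\in[K]$ and a uniform $n_i$-set $I\subseteq[T]$.
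2. Choose a uniform $w\in\mathcal K^I$.
3. For each $\ell\in\mathcal L^I$, independently choose a uniform $v^\ell\in\mathcal K^{[T]\setminus I}$.

For a full label $L=(\ell,\ell')\in\mathcal L^T$, put $v_\theta(L)=(w,v^\ell)$. Given $i$ and $I$, this block is uniform.

A *category* is $c=(\theta,\xi)$, where $\xi\in\{0,1\}^{\mathcal L^T}$ is independent of $\theta$ and uniform among strings with exactly $pN$ ones. The category probabilities have a common denominator polynomial in $|\mathcal K|$. Duplicating categories therefore makes their distribution uniform while keeping their number polynomial.

For any array $\alpha$ on $\mathcal K^T\times\mathcal L^T$, define

$$f_\alpha(c)=\sum_{L\in\mathcal L^T}\alpha_{v_\theta(L)}(L)\,(\xi_L-p)=\langle\alpha,F_c\rangle. \tag{10}$$

The last equality defines $F_c$, using the ordinary Euclidean inner product. Note that $\mathbb EF_C=0$.

**Lemma C.1 (Gaussian bound).** *For a far graph, every admissible $g$ and every $\alpha\in H_T$ satisfy*

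$$\mathbb E[gf_\alpha]\le\{m+O(\eta)\}\sqrt\nu\,\|\alpha\|.$$

*Proof.* Take $\|\alpha\|=1$. Let $\bar f_\alpha$ denote (10) divided by $\sqrt\nu$, with $\xi$ replaced by independent Bernoulli$(p)$ bits $\xi'$. For every array $\alpha'$, consistent or not, $\mathbb E[\bar f_{\alpha'}^2\mid i]=\|\alpha'\|^2$.

*Step 1: separating scales.* Put $\psi(v)=|\alpha_v|^2$. Given $i$, split $\alpha$ into $\alpha^{\rm lo}$, $\alpha^{\rm mid}$, and $\alpha^{\rm hi}$, supported on blocks where $\psi$ lies in $[0,M_i]$, $(M_i,M_{i+1}]$, and $(M_{i+1},\infty)$, respectively.

The middle intervals are disjoint as $i$ varies, so $\mathbb E\bar f_{\alpha^{\rm mid}}^2\le1/K\le\eta^2$. A selector reads at most $18^{n_i}$ blocks, each uniform. Markov's inequality and (9) give $\mathbb P(\bar f_{\alpha^{\rm hi}}\ne0)\le\eta^2$. By Cauchy–Schwarz,

$$\mathbb E|\bar f_\alpha-\bar f_{\alpha^{\rm lo}}|\le2\eta. \tag{11}$$

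*Step 2: equalizing variances.* Condition on $i$. Given $\theta$, the variance of $\bar f_{\alpha^{\rm lo}}$ is

$$\sigma_\theta^2=\sum_{\ell\in\mathcal L^I}Y_\ell,\qquad Y_\ell=|\alpha^{\rm lo}_{(w,v^\ell)}(\ell,\cdot)|^2.$$

For fixed $I$ and $v\in\mathcal K^{[T]\setminus I}$, the slice $(\alpha_{(w,v)})_w$ belongs to $H_{n_i}\otimes\mathbb R^{\mathcal L^{T-n_i}}$. Apply Lemma B.2 to each slice and average over $v$:

$$\sum_\ell\mathbb EY_\ell^2=\mathbb E\Bigl[\mathbf 1\{\psi\le M_i\}\sum_\ell|\alpha_{(w,v)}(\ell,\cdot)|^4\Bigr]\le M_i^{3/2}\,\mathbb E\max_\ell|\alpha_{(w,v)}(\ell,\cdot)|\le\eta^4. \tag{12}$$

The $Y_\ell$ are independent given $(I,w)$. Hence the expected conditional variance of $\sigma_\theta^2$ is at most $\eta^4$.

Its conditional mean is $\mathbb E[\psi^{\rm lo}\mid I,w]$, where $\psi^{\rm lo}=\psi\mathbf 1\{\psi\le M_i\}$. In the Hoeffding decomposition of $\psi^{\rm lo}$, the coordinates of each nonconstant component lie inside $I$ with probability at most $n_i/T$. The conditional mean thus has variance at most

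$$(n_i/T)\operatorname{Var}(\psi^{\rm lo})\le n_iM_i/T\le\eta^4.$$

With $\sigma_i^2=\mathbb E\psi^{\rm lo}\le1$, we obtain $\mathbb E(\sigma_\theta^2-\sigma_i^2)^2\le2\eta^4$, and therefore $\mathbb E|\sigma_\theta-\sigma_i|\le2\eta$.

*Step 3: normal approximation.* For independent centered variables $U_j$ of total variance $\sigma^2>0$, the Wasserstein-1 distance between $\sum U_j$ and $\sigma Z$ is at most $\sigma^{-2}\sum\mathbb E|U_j|^3$ (Goldstein, 2010). Given $\theta$, the distance between $\bar f_{\alpha^{\rm lo}}$ and $\sigma_\theta Z$ is therefore at most a constant times the largest coefficient magnitude. That magnitude is at most $(\sum_\ell Y_\ell^2)^{1/4}$, whose expectation is at most $\eta$ by (12).

Let $\chi(x)=x+(\lambda-1)x_+$, which is convex and $\lambda$-Lipschitz. By (3), $\mathbb E\chi(\sigma Z-m)\le0$ for $0\le\sigma\le1$. Combining this with (11) and Step 2 gives

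$$\mathbb E\chi(\bar f_\alpha-m)\le O(\eta). \tag{13}$$

*Step 4: returning to fixed-weight strings.* Generate $\xi'$ from $\xi$ by drawing $J\sim\operatorname{Bin}(N,p)$ independently, then adding or removing uniformly chosen ones until there are $J$. A direct calculation gives

$$\mathbb E[\xi'_L-p\mid\xi]=\zeta(\xi_L-p),\qquad \zeta=1-\frac{\mathbb E(J-pN)_+}{\nu N}=1-O(\eta).$$

Jensen's inequality and (13) imply $\mathbb E\chi(\zeta f_\alpha/\sqrt\nu-m)\le O(\eta)$. An admissible $g$ satisfies $g(c)x\le(\min g)\chi(x)$ for all real $x$, and $\min g\le1$. Hence $\mathbb E[g(\zeta f_\alpha/\sqrt\nu-m)]\le O(\eta)$. Since $\mathbb Eg=1$, the lemma follows. □

### C.2 Proof of Theorem 3.1

Put $X=X_1^{\otimes T}$ and define the workload by

$$B_c=XF_c\in H_T.$$

It has $h=N|\mathcal K|^T$ rows and mean zero, and is computable in polynomial time. Set $R=1+(\lambda-1)p$. Let $t$ be a rational upper approximation, within a factor $1+\eta$, to $R^2|\mathcal K|^T/(\lambda-1)^2$. Since $p=1/(\lambda+1)+O(\eta)$,

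$$t=\{1+O(\eta)\}\,\nu|\mathcal K|^T/\kappa. \tag{14}$$

*Sampling variance.* If $L\ne L'$, some coordinate has different labels in $L,L'$ and the same constraint in $v_\theta(L),v_\theta(L')$. This is immediate if the labels differ inside $I$. Otherwise the two blocks coincide. The corresponding entry of $X$ is therefore zero. The diagonal entries of $X$ equal $1/N$, so

$$\langle F_c,B_c\rangle=F_c^\top XF_c=\frac1N\sum_L(\xi_L-p)^2=\nu. \tag{15}$$

The matrix $X$ is positive semidefinite and nonnegative, with row sums $|\mathcal K|^T/N$. Consequently,

$$S(B)\le\max_c|B_c|^2\le\nu|\mathcal K|^T/N=O(\eta)t.$$

*Colorable graphs.* Let $A=(A_1,\dots,A_T)$ consist of independent assignments from Lemma B.1, and let $\mu$ be its law. Apply $A$ to blocks coordinatewise, so that $X=\mathbb E_\mu\mathbf 1_A\mathbf 1_A^\top$.

For each selector, exactly one label $L$ satisfies $A(v_\theta(L))=L$, namely

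$$L_A=\bigl(A(w),\,A(v^{A(w)})\bigr).$$

Thus $\langle\mathbf 1_A,F_c\rangle=\xi_{L_A}-p$. The diagonal of $X$ shows that $L_A$ is uniform under $\mu$, so $\mathbb E_\mu\xi_{L_A}=p$ for every category. Define

$$\mathsf Q_{A,c}=\mu(A)\,\frac{1+(\lambda-1)\xi_{L_A}}{R},\qquad a_A=\frac R{\lambda-1}(\mathbf 1_A-\mathbb E_\mu\mathbf 1_A).$$

This is a normalized $\varepsilon$-LDP channel. It is unbiased because

$$\sum_A\mathsf Q_{A,c}a_A=\mathbb E_\mu[\mathbf 1_A(\xi_{L_A}-p)]=XF_c.$$

Every output has $|a_A|^2=R^2(\lambda-1)^{-2}|\mathcal K|^T(1-1/N)\le t$. Hence $\operatorname{OPT}(B)\le t$.

*Far graphs.* Let $\Pi$ be the Euclidean projection onto $H_T$. Since $\|\alpha\|=|\mathcal K|^{-T/2}|\alpha|$, Lemma C.1 gives, for every admissible $g$,

$$|\Pi\,\mathbb E[gF_C]|^2\le\mathcal I:=\{m+O(\eta)\}^2\nu|\mathcal K|^{-T}. \tag{16}$$

For any unbiased pair, combine (6), (15), $\mathbb EF_C=0$, and Cauchy–Schwarz:

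$$\nu=\mathbb E\langle\Pi F_C,B_C\rangle=\sum_yr_y\langle\tilde a_y,\Pi\,\mathbb E[g_yF_C]\rangle\le\{V(\boldsymbol\pi_{\rm unif})\,\mathcal I\}^{1/2}.$$

By (14),

$$\operatorname{OPT}(B,\boldsymbol\pi_{\rm unif})\ge\nu^2/\mathcal I\ge\{\rho-O(\eta)\}t. \tag{17}$$

Choosing $\eta$ small in terms of $\varepsilon$ and $\delta$ completes the reduction. □

### C.3 Proofs of the consequences

*Proof of Corollary 3.2.* Equally spaced levels give uniform category probabilities. Write the hard workload as a translate of $GP$ using (2).

For part (i), take $W=G^\top G+\tau^2I$, which appends $\tau P$ to the workload. The lower bound (17) persists. For a colorable graph, use the channel of Appendix C.2 with probability $1-\eta$. Otherwise use randomized response to estimate $\tau P$, and rescale both decoders by their probabilities. The variance is at most $t/(1-\eta)+\tau^2\operatorname{poly}(d)/\eta$. An inverse-polynomial rational $\tau$ makes this $\{1+O(\eta)\}t$.

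For part (ii), the colorable-case channel has output law $\mu$ under uniform categories. Every decoded coordinate then has variance at most $R^2/\{(\lambda-1)^2N\}\le t/h$. For a far graph, (17) forces some coordinate to have variance at least $\{\rho-O(\eta)\}t/h$. □

*Proof of Theorem 3.4.* We apply the van Trees inequality to the transcript, as in Barnes et al. (2020). Let $e_1,\dots,e_D$ be a Euclidean orthonormal basis of $H_T$, and put $s=\eta/\sqrt{DN}$. Draw $\alpha=\sum_jx_je_j$, where the $x_j$ are independent with density $s^{-1}\cos^2(\pi x/(2s))$ on $[-s,s]$.

Since $|F_c|\le\sqrt N$, we have $|f_\alpha|\le\eta$. Hence $\boldsymbol\pi_\alpha=\boldsymbol\pi_{\rm unif}(1+f_\alpha)$ is a distribution. By (15),

$$\sum_j\partial_{x_j}\langle e_j,B\boldsymbol\pi_\alpha\rangle=\nu.$$

Given the past, the likelihood ratio of a report relative to $\alpha=0$ is $1+\mathbb E[gf_\alpha]\ge1-\eta$, for some admissible $g$. For a far graph, (16) bounds the squared length of its score by $\mathcal I/(1-\eta)^2$. Successive scores are martingale differences, and the prior information has trace $D\pi^2/s^2$.

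The multivariate van Trees inequality (Gill & Levit, 1995) bounds the Bayes risk below by the squared mean divergence divided by the total information trace:

$$\mathbb E|\widehat b-B\boldsymbol\pi_\alpha|^2\ge\frac{\nu^2}{n\mathcal I/(1-\eta)^2+D\pi^2/s^2}.$$

Take $\eta$ small and $n$ a sufficiently large polynomial. By (17), the Bayes risk for a far graph is at least $(\rho-\delta/2)t/n$. For a colorable graph, the assumed guarantee and $S(B)=O(\eta)t$ make it at most $(\rho-3\delta/4)t/n$.

Project $\widehat b$ onto the centered ball of radius $\max_c|B_c|$. Both bounds still hold, and the normalized loss $n|\widehat b-B\boldsymbol\pi_\alpha|^2/t$ is $O(n)$. Polynomially many simulations of the prior and the protocol, at polynomial precision, estimate its mean within $\delta/16$ with probability at least $2/3$. This decides gap coloring, so NP $\subseteq$ BPP. □
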